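# A Short Proof for Quadratic Optimization over a Second-Order Cone with Linear Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Guo, Deng, Fang, Wang and Xing showed how to minimize a quadratic function over a second-order cone with linear equality constraints by semidefinite programming (SDP). We derive their main result from one elementary lemma, proved by repeating a single plane rotation. The lemma splits every feasible matrix of the SDP reformulation into feasible points and recession directions in $O(n^3)$ arithmetic operations and square roots. Hence the reformulation is exact, and any optimal solution of it yields an optimal solution of the original problem. Such a solution exists whenever the feasible region is nonempty and bounded. The two sufficient conditions they impose in the unbounded case are not needed. A second SDP finds a recession direction of negative curvature whenever one exists. As in their work, solving an SDP counts as a polynomial-time step.

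**Keywords** Quadratic programming · Second-order cone · Semidefinite programming · Rank-one decomposition

**Mathematics Subject Classification** 90C20 · 90C22 · 90C26

## 1 Introduction

The subject of this paper is the problem

$$
V_{\text{QP-SOC}}:=\inf\{F(x)=x^TQx+2c^Tx \mid Ax=b,\ x\in\mathcal L\},\tag{QP-SOC}
$$

where $\mathcal L=\{x\in\mathbb R^n\mid \sqrt{x^THx}\le f^Tx\}$. Here $Q$ is any symmetric matrix, $H$ is symmetric positive definite, $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $c,f\in\mathbb R^n$.

The main result of Guo et al. [7] has three parts.

1. If the feasible region is nonempty and bounded, an optimal solution can be found in polynomial time [7, Sect. 3].
2. If it is unbounded, the optimal value equals that of the semidefinite program (SP) recalled in Sect. 2. Under either of two sufficient conditions, an optimal solution of (SP) can be decomposed in polynomial time to give one of (QP-SOC) [7, Sects. 4.1–4.3].
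3. If some recession direction $d$ has $d^TQd<0$, then, under similar conditions, such a direction can be found in polynomial time [7, Sect. 4.4].

Their proof treats the two kinds of region separately. It uses the dual cone, a redundant bounding constraint and an elimination of variables. It also imports the rank-one decomposition lemma of Sturm and Zhang [10] and the conic representations of Eichfelder and Povh [5] and Jin et al. [8].

The closest earlier arguments concern a ball or a second-order cone cut by a half-space, and they are of two kinds. The constructive proofs of Sturm and Zhang [10] and Ye and Zhang [11] (see also [6]) split off one distinguished vector. They then apply the rank-one decomposition lemma to the remainder and proceed by cases. The proofs of Burer [3, 4] and of Argue, Kılınç-Karzan and Wang [1] analyze extreme rays or faces. They rest on the corresponding result for one quadratic constraint and do not construct the decomposition.

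We prove all three parts, without the sufficient conditions, from one short induction (Lemma 3.1). The idea of splitting off a distinguished vector and rotating it to the boundary of the cone comes from [10, 11]. What we add is a rule for the order and the signs of the other vectors. Under this rule the same rotation works at every step, directly on the columns of a Cholesky factor. The auxiliary decomposition lemma, the S-lemma, duality and extreme rays are not used, and boundedness plays no role in the decomposition. The existence of the decomposition is known [5, 8]; our contribution is the proof. The same lemma also gives the half-space result (Remark 3.1).

We use "polynomial time" in the sense of [7]: solving an SDP of polynomial size counts as a polynomial-time step [9]. All other steps are exact arithmetic operations, comparisons and square roots, which we call *operations*. We make no claim about bit complexity.

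Section 2 fixes the notation and recalls (SP). Section 3 constructs the decomposition, and Sect. 4 deduces the three parts. Section 5 gives two examples, and Sect. 6 concludes.

## 2 Notations and Preliminaries

We write $U\cdot V=\operatorname{trace}(UV^T)$ for the inner product of matrices, $\operatorname{Diag}(U)$ for the vector of diagonal entries of $U$, and $b\circ b$ for the entrywise square of $b$. For $t\in\mathbb R$ and $y\in\mathbb R^n$, put

$$
M(t,y)=\begin{bmatrix}t\\ y\end{bmatrix}\begin{bmatrix}t\\ y\end{bmatrix}^T .
$$

### 2.1 Second-Order Cone and Recession Directions

Let $G=H-ff^T$ and $g(y)=y^TGy$. Then

$$
y\in\mathcal L\iff g(y)\le0\ \text{ and }\ f^Ty\ge0. \tag{2.1}
$$

Define

$$
\mathcal K=\{(t,y)\mid t\ge0,\ y\in\mathcal L,\ Ay=tb\},\qquad 
\mathcal R=\{d\in\mathcal L\mid Ad=0\}.
$$

If $(t,y)\in\mathcal K$, then $y/t$ is feasible to (QP-SOC) when $t>0$, and $y\in\mathcal R$ when $t=0$. The elements of $\mathcal R$ are the *recession directions*. Since $\mathcal L$ is a convex cone, $x+\lambda d$ is feasible whenever $x$ is feasible, $d\in\mathcal R$ and $\lambda\ge0$. Moreover,

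$$
d^TQd<0\ \Longrightarrow\ F(x+\lambda d)\to-\infty\quad(\lambda\to\infty). \tag{2.2}
$$

### 2.2 SDP Reformulation

The semidefinite program of [7] is

$$
\begin{aligned}
V_{\text{SP}}:=\inf\quad&\bar F(Z)=Q\cdot X+2c^Tx\\
\text{s.t.}\quad&Ax=b,\quad \operatorname{Diag}(AXA^T)=b\circ b,\\
&x\in\mathcal L,\quad G\cdot X\le0,\quad Z=\begin{bmatrix}1&x^T\\x&X\end{bmatrix}\succeq0 .
\end{aligned}\tag{SP}
$$

Its equality constraints are handled by a standard observation (compare Burer [2]).

**Lemma 2.1** *Let $W\succeq0$ be an $n\times n$ matrix of rank $r$ with $\operatorname{Diag}(AWA^T)=0$. In $O(n^3)$ operations one can find nonzero vectors $w_i$ with $W=\sum_{i=1}^rw_iw_i^T$ and $Aw_i=0$.*

*Proof* Take the columns of a pivoted Cholesky factor of $W$. The $k$th diagonal entry of $AWA^T$ is $\sum_i(Aw_i)_k^2$, so every $Aw_i$ vanishes. □

## 3 Decomposition Vectors

**Lemma 3.1** *Let $(t,y)\in\mathcal K$, and let $w_1,\dots,w_r$, $r\le n$, be nonzero vectors with $Aw_i=0$ and*

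$$
g(y)+\sum_{i=1}^rg(w_i)\le0. \tag{3.1}
$$

*In $O(n^3)$ operations one can find $(t_0,y_0),\dots,(t_r,y_r)\in\mathcal K$ such that*

$$
M(t,y)+\sum_{i=1}^rM(0,w_i)=\sum_{i=0}^rM(t_i,y_i).
$$

*Proof* We use induction on $r$, the case $r=0$ being trivial. Let $w$ be a $w_i$ with the smallest value of $g$, and change its sign if necessary so that $f^Tw\le0$. Then

$$
g(y)+g(w)\le0. \tag{3.2}
$$

Indeed, either $g(w)\le0$ and (3.2) follows from $g(y)\le 0$, or all $g(w_i)$ are positive and it follows from (3.1).

Since $w\neq0$ and $f^Tw\le0$, the continuous function

$$
s\mapsto f^T(y+sw)-\sqrt{(y+sw)^TH(y+sw)}
$$

tends to $-\infty$ as $s\to\infty$. It is nonnegative at $0$, so it has a first zero $s\ge0$. Put

$$
(t',y')=\frac{(t,\ y+sw)}{\sqrt{1+s^2}},\qquad (t'',y'')=\frac{(st,\ sy-w)}{\sqrt{1+s^2}}.
$$

The cross terms cancel on expansion, which gives

$$
M(t,y)+M(0,w)=M(t',y')+M(t'',y''). \tag{3.3}
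$$

By the choice of $s$, we have $y'\in\mathcal L$ and $g(y')=0$. Hence (3.3) and (3.2) give

$$
g(y'')=g(y)+g(w)\le0 .
$$

Also $f^Ty''\ge0$, because $f^Ty\ge0\ge f^Tw$. Thus $y''\in\mathcal L$ by (2.1). As $Aw=0$ and $s\ge0$, both new pairs lie in $\mathcal K$. The pair $(t'',y'')$ and the remaining $r-1$ vectors satisfy (3.1) with the same left-hand side, so the induction hypothesis applies to them.

For the cost, note that $g$ is negative on the ray before the first zero. So $s$ is the least nonnegative solution of $g(y+sw)=0$, an equation of degree at most two. Once the values $g(w_i)$ are computed, each of the $r$ steps takes $O(n^2)$ operations. □

**Theorem 3.1** *Every feasible solution $Z$ of (SP) can be written, in $O(n^3)$ operations, as*

$$
Z=\sum_{i=1}^p\gamma_iM(1,x^i)+\sum_{j=1}^qM(0,d^j), \tag{3.4}
$$

*where $\gamma_i>0$, $\sum_i\gamma_i=1$, each $x^i$ is feasible to (QP-SOC), each $d^j\in\mathcal R$, and $p+q=\operatorname{rank}Z$.*

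*Proof* The Schur complement $W=X-xx^T$ is positive semidefinite and has rank $r=\operatorname{rank}Z-1$. Also $\operatorname{Diag}(AWA^T)=b\circ b-b\circ b=0$. With the vectors of Lemma 2.1,

$$
Z=M(1,x)+\sum_{i=1}^rM(0,w_i),\qquad g(x)+\sum_{i=1}^rg(w_i)=G\cdot X\le0 .
$$

Apply Lemma 3.1 to $(1,x)\in\mathcal K$. A term with $t_i>0$ equals $t_i^2M(1,y_i/t_i)$, and a term with $t_i=0$ has $y_i\in\mathcal R$. The upper left entry of $Z$ gives $\sum_it_i^2=1$. □

**Remark 3.1** Lemma 3.1 also yields the half-space result of [10], in the conic form studied in [1]. Let $a\in\mathbb R^n$, and let $Y\succeq0$ satisfy $G\cdot Y\le0$ and $Ya\in\mathcal L$. Put $y=Ya/\sqrt{a^TYa}$, or $y=0$ if $Ya=0$. Then $W=Y-yy^T$ satisfies $W\succeq0$ and $Wa=0$. Lemmas 2.1 and 3.1, with $A=a^T$, $b=1$ and $t=a^Ty$, give $Y=\sum_iy_iy_i^T$ with $y_i\in\mathcal L$ and $a^Ty_i\ge0$.

## 4 Bounded and Unbounded Cases

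### 4.1 Optimal Objective Value

**Theorem 4.1** *$V_{\mathrm{SP}}=V_{\text{QP-SOC}}$, infinite values included.*

*Proof* If $x$ is feasible to (QP-SOC), then $M(1,x)$ is feasible to (SP) with value $F(x)$. Hence $V_{\text{SP}}\le V_{\text{QP-SOC}}$. Conversely, let $Z$ be feasible to (SP). By (3.4),

$$
\bar F(Z)=\sum_{i=1}^p\gamma_iF(x^i)+\sum_{j=1}^q(d^j)^TQd^j. \tag{4.1}
$$

If some $(d^j)^TQd^j$ is negative, then $V_{\text{QP-SOC}}=-\infty$ by (2.2). Otherwise $\min_iF(x^i)\le\bar F(Z)$. In both cases $V_{\text{QP-SOC}}\le\bar F(Z)$. □

### 4.2 Optimal Solution

**Theorem 4.2** *Suppose $V_{\mathrm{SP}}$ is finite, and let a feasible $Z$ be decomposed as in (3.4). Then $\min_iF(x^i)\le\bar F(Z)$. If $Z$ is optimal, then every $x^i$ is optimal for (QP-SOC), and $(d^j)^TQd^j=0$ for all $j$.*

*Proof* By Theorem 4.1 and (2.2), $F(x^i)\ge V_{\text{SP}}$ and $(d^j)^TQd^j\ge0$ for all $i$ and $j$. Both claims now follow from (4.1). □

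In particular, a feasible $\epsilon$-optimal solution of (SP) gives a feasible $\epsilon$-optimal solution of (QP-SOC). This covers finite optimal values that are not attained, as in [7, Sect. 4.3].

**Corollary 4.1** *If (QP-SOC) attains its optimal value, then so does (SP). An optimal solution of (QP-SOC) is then found by solving (SP) and performing $O(n^3)$ further operations. This applies whenever the feasible region is nonempty and bounded.*

*Proof* If $x^*$ is optimal for (QP-SOC), then $M(1,x^*)$ is optimal for (SP) by Theorem 4.1. Apply Theorems 3.1 and 4.2 to any optimal solution of (SP). A nonempty bounded feasible region is compact, so $F$ attains its minimum there. □

### 4.3 Recession Direction

As in [7], we use a homogeneous program, normalized here by the trace:

$$
V_{\text{SP}_\infty}:=\min\{Q\cdot D\mid \operatorname{Diag}(ADA^T)=0,\ G\cdot D\le0,\ D\succeq0,\ \operatorname{trace}D\le1\}. \tag{SP$_\infty$}
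$$

Its feasible set is compact and contains $0$.

**Theorem 4.3** *Some $d\in\mathcal R$ satisfies $d^TQd<0$ if and only if $V_{\mathrm{SP}_\infty}<0$. Such a $d$ is obtained in $O(n^3)$ operations from any feasible $D$ with $Q\cdot D<0$. The objective $F$ tends to $-\infty$ along $d$ from every feasible point.*

*Proof* Given such a $d$, the matrix $dd^T/d^Td$ is feasible and has a negative value. Conversely, let $D$ be feasible with $Q\cdot D<0$. Factor $D$ by Lemma 2.1 and apply Lemma 3.1 with $(t,y)=(0,0)$. The upper left entry gives $\sum_it_i^2=0$, so $D=\sum_iy_iy_i^T$ with all $y_i\in\mathcal R$. Since $\sum_iy_i^TQy_i<0$, one of the $y_i$ is the required direction. The last claim is (2.2). □

The hypothesis that such a direction exists is also made in [7, Theorem 4.4]. It cannot be replaced by $V_{\text{QP-SOC}}=-\infty$, as Example 5.2 shows.

### 4.4 Algorithm for Problem (QP-SOC)

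Corollary 4.1, Theorems 4.1–4.2 and Theorem 4.3 prove parts 1, 2 and 3 of Sect. 1, respectively. They combine into one algorithm, which needs no test for boundedness.

**Algorithm 1**

*Step 1* Solve (SP). If it is infeasible, report that (QP-SOC) is infeasible and stop. Otherwise report $V_{\text{SP}}$ as the optimal value.

*Step 2* If $V_{\text{SP}}$ is finite, take an optimal $Z$, or a feasible $\epsilon$-optimal $Z$ if the value is not attained. Compute (3.4) and return the $x^i$ with the least value of $F$. This point is optimal or $\epsilon$-optimal, respectively.

*Step 3* If $V_{\text{SP}}=-\infty$, solve (SP$_\infty$). If its value is negative, return the direction given by Theorem 4.3. Otherwise report that no recession direction has $d^TQd<0$.

## 5 Examples

In both examples $H=I_3$ and $f=(0,0,\sqrt2)^T$, so that $g(x)=x_1^2+x_2^2-x_3^2$.

**Example 5.1** Take the constraint $x_1=3$ and the objective $F=-g$, whose optimal value is $0$. An optimal solution of (SP) is

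$$
Z=M(1,x)+M(0,w_1)+M(0,w_2),
$$

with $x=(3,0,4)^T$, $w_1=(0,0,-1)^T$ and $w_2=(0,\sqrt8,0)^T$. The values of $g$ at these vectors are $-7$, $-1$ and $8$. The order matters, since (3.2) would fail if $w_2$ were used first.

The first rotation has $s=1$. It splits off the point $(3,0,3)^T$ with weight $1/2$ and leaves $(t'',y'')=(1,(3,0,5)^T)/\sqrt2$. The second rotation also has $s=1$ and gives the points $(3,\pm4,5)^T$, each with weight $1/4$. All three points are optimal, although $F(x)=7$.

**Example 5.2** Take the constraint $x_3-x_2=1$ and the objective $F(x)=2x_1$. The point $(-\tau,\frac{\tau^2-1}2,\frac{\tau^2+1}2)^T$ is feasible for every $\tau$, so the optimal value is $-\infty$. However, $\mathcal R=\{(0,\lambda,\lambda)^T\mid\lambda\ge0\}$, so $F$ is constant along every ray in the feasible region. Thus an optimal value of $-\infty$ does not by itself give a direction along which $F$ tends to $-\infty$.

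## 6 Conclusion

The main result of [7] follows from a Cholesky factorization and at most $n$ plane rotations. Taking the columns in increasing order of $g$ keeps the running vector in $\mathcal L\cup(-\mathcal L)$, and choosing their signs so that $f^Tw\le0$ keeps it in $\mathcal L$. The construction applies to every feasible matrix of (SP), whether or not the feasible region is bounded.

## References

[1] Argue, C.J., Kılınç-Karzan, F., Wang, A.L.: Necessary and sufficient conditions for rank-one-generated cones. Math. Oper. Res. **48**, 100–126 (2023)

[2] Burer, S.: On the copositive representation of binary and continuous nonconvex quadratic programs. Math. Program. **120**, 479–495 (2009)

[3] Burer, S.: A gentle, geometric introduction to copositive optimization. Math. Program. **151**, 89–116 (2015)

[4] Burer, S.: A slightly lifted convex relaxation for nonconvex quadratic programming with ball constraints. arXiv:2303.01624 (2023)

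[5] Eichfelder, G., Povh, J.: On the set-semidefinite representation of nonconvex quadratic programs with cone constraints. Croat. Oper. Res. Rev. **1**, 26–39 (2010)

[6] Fallahi, S., Salahi, M., Ansary Karbasy, S.: On SOCP/SDP formulation of the extended trust region subproblem. arXiv:1807.07815 (2018)

[7] Guo, X.-L., Deng, Z.-B., Fang, S.-C., Wang, Z.-B., Xing, W.-X.: Quadratic optimization over a second-order cone with linear equality constraints. J. Oper. Res. Soc. China **2**, 17–38 (2014)

[8] Jin, Q., Tian, Y., Deng, Z., Fang, S.-C., Xing, W.: Exact computable representation of some second-order cone constrained quadratic programming problems. J. Oper. Res. Soc. China **1**, 107–134 (2013)

[9] Nesterov, Y., Nemirovskii, A.: Interior-Point Polynomial Algorithms in Convex Programming. SIAM, Philadelphia (1994)

[10] Sturm, J.F., Zhang, S.: On cones of nonnegative quadratic functions. Math. Oper. Res. **28**, 246–267 (2003)

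[11] Ye, Y., Zhang, S.: New results on quadratic minimization. SIAM J. Optim. **14**, 245–267 (2003)
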